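# Who Pays for Exploration in Online Price Competition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ competing sellers who learn generalized linear demands from public prices and private sales. Existing guarantees give every seller the same regret, of order $\sqrt T$ up to logarithms. Since one seller's price experiments also enter her rivals' data, we ask which *vectors* of individual regrets can be attained together. For generic parameters and non-binding price bounds, we determine this set up to constant factors. The answer depends on whether the links are linear. With linear demand, at most one seller can beat $\sqrt T$, and none can if the intercepts are unknown. With nonlinear links, such as the logit, all sellers but one can beat it: if a single seller accepts regret $R\ge\sqrt T$, every rival attains $O(\log T+T/R)$, and this is optimal. One decentralized policy attains the whole frontier, including in markets that mix the two kinds of link.

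## 1 Introduction

A seller who does not know her demand curve typically learns it by posting prices that she believes to be suboptimal. For a monopolist, this leads to regret of order $\sqrt T$ (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). Recent work carries this rate over to competing sellers, first for linear demand (Li et al., 2024) and then for generalized linear demand (Bracale et al., 2025). In the latter model, sales are private, but all sellers regress on the same public price vectors. The design matrix is therefore a public good. This raises two questions.

1. Must every seller contribute to the design, or can some learn from experiments paid for by others?
2. Does the link function matter? In existing bounds it affects only the constants.

The first question is harder than it looks, because a seller who free rides does not hold her price fixed. She best responds to the experiments, so her price is a function of the other regressors. Whether this makes the design singular depends on the link, and so the two questions have a common answer.

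### 1.1 Related Literature and Main Idea

**Demand learning under competition.** Li et al. (2024) obtain the optimal $\sqrt T$ rate for linear demand, and logarithmic regret when own-price sensitivities are known. Bracale et al. (2025) state an $O(N^2\sqrt T\log T)$ bound for a UCB policy under generalized linear demand. Yang et al. (2024) study coordinated experiments, including a variant in which firms that already know their demand abstain. Light and Wang (2026) show how the correlation of experiments selects the limiting prices. Wu and Zeevi (2026) find unequal regrets among sellers who ignore their rivals' prices: there, the seller who explores most does well and the others suffer linear regret. Our sellers are correctly specified and do not know their price sensitivities. To our knowledge, their attainable regret vectors have not been studied.

**Free riding and free exploration.** Free riding on experiments goes back to Bolton and Harris (1999). Jung et al. (2020) give regret bounds for bandit players who observe other players. In our model there is no shared payoff parameter, and the free riders themselves alter the design. Greedy policies can achieve logarithmic regret when exogenous covariates are diverse enough (Qiang and Bayati, 2016; Bastani et al., 2021). Here the diversity must be produced by the players. Lattimore (2015) describes a regret frontier across the arms of one learner, whereas ours is across learners.

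**Main idea: curvature turns one experiment into many.** Let one seller move her price slowly while the others best respond. The price vector traces a curve in $\mathbb R^N$. With linear demand this curve is a segment. With nonlinear links we prove that it generically spans $\mathbb R^N$, so it identifies every coefficient of every seller.

That nonlinearity can identify simultaneous equations is a classical idea (Fisher, 1966; Brown, 1983). The demand curves with affine best responses are the constant pass-through family of Bulow and Pfleiderer (1983). Our lower bound extends the uninformative-price argument of Broder and Rusmevichientong (2012) from a point to a manifold. Our policy borrows the device of exploring when the design's smallest eigenvalue is too low (den Boer, 2014; Bastani et al., 2021).

### 1.2 Contributions

**(1) The attainable regret vectors.** Theorem 4.1 gives upper and lower bounds that match without logarithmic gaps, for any mixture of links. Sort the regret targets as $R_{(1)}\le\dots\le R_{(N)}$. In a generic market they are attainable exactly when $R_{(1)}\gtrsim\log T$ and the following condition holds.

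| Demand | Condition | Sellers who can have regret $o(\sqrt T)$ together |
|---|---|---|
| Linear, unknown intercepts | $R_{(1)}^2\gtrsim T$ | none |
| Linear, known intercepts | $R_{(1)}R_{(2)}\gtrsim T$ | one |
| Nonlinear, either kind of intercept | $R_{(1)}R_{(N)}\gtrsim T$ | $N-1$ |

For example, in a generic logit market one seller can accept regret $O(T/\log T)$ while all the others have regret $O(\log T)$. Those others post only $O(1)$ experimental prices in expectation.

**(2) Which sellers must experiment.** Proposition 4.2 identifies the sets of sellers whose experiments generically reveal all demand parameters when everyone else best responds.

**(3) One policy for the whole frontier.** Each seller chooses only how long to experiment. She need not know the horizon, her rivals' links, or who else is experimenting. If nobody volunteers, every seller has regret $O(\sqrt T)$ and $\mathbb E\|\mathbf p^{(t)}-\mathbf p^\star\|^2=O(t^{-1/2})$ for every $t$. This case needs only the assumptions of Bracale et al. (2025), whose regret bound has an extra logarithm and whose convergence statement is for time averages.

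**Notation.** Norms are Euclidean, and $\mathbf e_j$ is a standard basis vector. The constants $c,C>0$ may change between lines. They may depend on the market, including $N$, and on a stated reference parameter or parameter set. They never depend on time, the regret targets or the experimentation lengths.

**Organization of the paper.** Section 2 gives the model, Section 3 the policy, and Section 4 the results. Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Problem Setting

We use the model of Bracale et al. (2025), with an optional unknown intercept. There are $N\ge2$ sellers. In round $t=0,1,\dots$ they simultaneously post prices $p_i^{(t)}\in\mathcal P_i=[\underline p_i,\bar p_i]$, where $0\le\underline p_i<\bar p_i$. Seller $i$ then sees the vector $\mathbf p^{(t)}\in\mathcal P=\prod_i\mathcal P_i$ and her own demand $y_i^{(t)}$.

The regressor is $x(\mathbf p)=\mathbf p$ in the original model, which we label $\iota=0$. It is $x(\mathbf p)=(1,\mathbf p)$ with an unknown intercept, which we label $\iota=1$. The constant coordinate has index $0$. Put $d=N+\iota$ and $x^{(t)}=x(\mathbf p^{(t)})$.

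Given the past and the current prices, $y_i^{(t)}$ has density
$$\exp\{yu-b_i(u)\},\qquad u=\langle\theta_i,x^{(t)}\rangle, \tag{1}$$
with respect to a fixed measure. Its mean is $\mu_i(u)$, where the link $\mu_i=b_i'$ is known to seller $i$. The vector $\theta_i\in\mathbb R^d$ is unknown. Its $i$-th coordinate is $-\beta_i$, and its other coordinates form the vector $\gamma_i$. We write $\theta=(\theta_1,\dots,\theta_N)$.

**Assumption 2.1 (Parameters and links).** Seller $i$ knows a compact convex set $\Theta_i\ni\theta_i$ on which $\beta_i>0$. The log-partition function $b_i$ is finite on $\mathbb R$, with $0<\mu_i'\le L_\mu$. Mean demand is nonnegative on $\Theta_i\times\mathcal P$.

A finite log-partition function is real analytic, and hence so is $\mu_i$. By compactness, $\mu_i'\ge c_\mu>0$ at all feasible indices. We call seller $i$ *linear* if $\mu_i(u)=\mu_i'(0)(u+\alpha_i)$ for some $\alpha_i$. The set of linear sellers is $\mathcal L$.

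### 2.1 Regret and Nash equilibrium

Let $\operatorname{rev}_i(p_i\mid\mathbf p_{-i})=p_i\mu_i(\langle\theta_i,x(\mathbf p)\rangle)$, and let $\Gamma_i^\theta(\mathbf p_{-i})$ be its maximizer over $\mathcal P_i$. The regret of seller $i$ is
$$\operatorname{Reg}_i(T;\theta)=\mathbb E_\theta\sum_{t=1}^T\Big[\operatorname{rev}_i\big(\Gamma_i^\theta(\mathbf p_{-i}^{(t)})\mid\mathbf p_{-i}^{(t)}\big)-\operatorname{rev}_i\big(p_i^{(t)}\mid\mathbf p_{-i}^{(t)}\big)\Big].$$

**Assumption 2.2 (Concavity and contraction).** Each $\operatorname{rev}_i(\cdot\mid\mathbf p_{-i})$ is $\xi$-strongly concave. The map $\Gamma^\theta=(\Gamma_i^\theta)_i$ is $L$-Lipschitz on $\mathcal P$, with $L<1$.

The constants $\xi$ and $L$ are fixed throughout. The unique fixed point $\mathbf p^\star$ of $\Gamma^\theta$ is the Nash equilibrium. These two assumptions suffice for our general upper bound. For the exact frontier, we also require that all coefficients be unknown and that the price bounds not bind.

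**Assumption 2.3 (Open class of markets).** The set $\mathcal O\subset\prod_i\Theta_i$ is nonempty and open in $\mathbb R^{dN}$. Every $\theta\in\mathcal O$ satisfies Assumption 2.2 and $\Gamma^\theta(\mathcal P)\subset\operatorname{int}\mathcal P$. If $\iota=0$, then $\alpha_i\ne0$ for all $i\in\mathcal L$.

The last condition says that a linear seller's demand does not vanish at zero prices.

**Example 2.4.** Let $\mathcal P_i=[1,3/2]$. Give each seller either binary demand with $\mu_i(u)=e^u/(1+e^u)$ or Gaussian demand with $\mu_i(u)=u+5/2$. At $\beta_i=1$ and $\gamma_i=0$, revenues are strongly concave and best responses are constant and interior. By continuity, the assumptions hold on a neighborhood of this point.

Marginal revenue is
$$\operatorname{mr}_i(\mathbf p,\theta_i)=\mu_i(u)-\beta_ip_i\mu_i'(u),\qquad u=\langle\theta_i,x(\mathbf p)\rangle.$$
It is Lipschitz on $\mathcal P\times\Theta_i$. We use this together with the following fact, which also covers boundary maximizers.

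**Lemma 2.5.** Let $f,\hat f$ be $C^1$ on a compact interval, with maximizers $a,\hat a$. If $f$ is $\xi$-strongly concave and $|f'-\hat f'|\le g$, then $|a-\hat a|\le2g/\xi$ and $f(a)-f(\hat a)\le2g^2/\xi$.

*Proof.* We have $\frac\xi2(a-\hat a)^2\le f(a)-f(\hat a)\le(f-\hat f)(a)-(f-\hat f)(\hat a)\le g|a-\hat a|$. ∎

**Partial equilibria.** Fix a set $E\subset[N]$ of experimenters and a vector $\mathbf s\in\mathcal P$. Let $\Phi^\theta_{E,\mathbf s}(\mathbf p)$ have coordinates $s_i$ for $i\in E$ and $\Gamma_i^\theta(\mathbf p_{-i})$ for $i\notin E$. This map is an $L$-contraction, so its fixed point $\Pi_E^\theta(\mathbf s)$ satisfies
$$\|\mathbf p-\Pi^\theta_E(\mathbf s)\|\le\frac{\|\mathbf p-\Phi^\theta_{E,\mathbf s}(\mathbf p)\|}{1-L}. \tag{2}$$
By (2) and Lemma 2.5, for $\theta,\theta'$ satisfying Assumption 2.2,
$$\|\Pi_E^\theta(\mathbf s)-\Pi_E^{\theta'}(\mathbf s')\|\le C(\|\mathbf s-\mathbf s'\|+\|\theta-\theta'\|). \tag{3}$$
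The range of $\Pi_E^\theta$ is the compact set
$$M_E(\theta)=\{\mathbf p\in\mathcal P:\ p_i=\Gamma_i^\theta(\mathbf p_{-i})\text{ for all }i\notin E\}.$$
We call $E$ **spanning at $\theta$** if $x(M_E(\theta))$ spans $\mathbb R^d$. Supersets of spanning sets are spanning. The set $[N]$ is always spanning, and $\emptyset$ never is.

## 3 Algorithm

Time is divided into epochs $I_k=\{n_k,\dots,2n_k-1\}$, where $n_k=2^k$ and $k\ge0$.

**Slow sweeps.** Unpredictable experiments would be costly for rivals, who respond with a lag. An experimenter therefore posts
$$s_i(t)=\frac{\bar p_i+\underline p_i}{2}+\frac{\bar p_i-\underline p_i}{2}\cos(\omega_i\sqrt t).$$
The frequencies $\omega_i$ are fixed and linearly independent over $\mathbb Q$, for example $\omega_i=e^{-i}$. This path keeps covering the whole price range, yet its squared increments up to time $T$ sum to $O(\log T)$.

**Record-based MLE.** Sellers refit only after an epoch whose design is more than twice as informative as the last one used. This preserves good estimates after the sweeps stop. If the record falls too low, all sellers occasionally randomize. The record depends only on public prices, so no communication is needed.

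> **Algorithm 1: ML-SWEEP (seller $i$)**
>
> **Input:** an experimentation length $\tau_i\ge0$.
>
> **Initialize:** any $p_i^{(0)}\in\mathcal P_i$, any $\hat\theta_i\in\Theta_i$, and $\Lambda_0=0$.
>
> **For** $k=0,1,\dots$:
>
> 1. Set $\epsilon_k=n_k^{-1/2}\,\mathbb I\{\Lambda_k<\sqrt{n_k}\}$.
> 2. In each round $t\in I_k$, with probability $\epsilon_k$ post a uniform price in $\mathcal P_i$, using independent private randomness. Otherwise:
>    - if $2n_k\le\tau_i$, post $s_i(t)$;
>    - if $2n_k>\tau_i$, post a maximizer of $p\mapsto p\,\mu_i(\langle\hat\theta_i,x(p,\mathbf p_{-i}^{(t-1)})\rangle)$ over $\mathcal P_i$.
> 3. Compute $V_k=\sum_{t\in I_k}x^{(t)}x^{(t)\top}$ and $\ell_k=\lambda_{\min}(V_k)$.
> 4. If $\ell_k>2\Lambda_k$, set $\Lambda_{k+1}=\ell_k$ and replace $\hat\theta_i$ by the MLE over $\Theta_i$ from the data of epoch $k$ alone. Otherwise keep $\hat\theta_i$ and set $\Lambda_{k+1}=\Lambda_k$.

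## 4 Regret Analysis

For a vector of targets $R\in[1,\infty)^N$, let $R^{\mathcal L}_{(m)}$ be the $m$-th smallest target among the linear sellers, or $\infty$ if $|\mathcal L|<m$. Define
$$R_\star=\min\Big\{\max_jR_j,\ R^{\mathcal L}_{(2-\iota)}\Big\}.$$

**Theorem 4.1 (Attainable regret vectors).** Suppose Assumptions 2.1 and 2.3 hold. Both statements below hold for all $T\ge2$ and $R\in[1,\infty)^N$.

**(a)** Let demands be conditionally independent across sellers. For every nonempty open $U\subset\mathcal O$ there is $c>0$ with the following property. If any policies, even centralized ones, satisfy $\sup_{\theta\in U}\operatorname{Reg}_i(T;\theta)\le R_i$ for all $i$, then
$$\min_iR_i\ge c\Big(\log T+\frac T{R_\star}\Big).$$

**(b)** There is an open set $\mathcal O_*\subset\mathcal O$ of full Lebesgue measure, each point of which has a neighborhood $U$ and a constant $C$ with the following property. If
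$$\min_iR_i\ge\log T+\frac T{R_\star},$$
then ML-SWEEP with $\tau_i=R_i$ satisfies $\sup_{\theta\in U}\operatorname{Reg}_i(T;\theta)\le CR_i$ for all $i$. Here demands may be arbitrarily correlated across sellers.

**Proof Sketch.** The first ingredient is geometric.

**Proposition 4.2 (Generic spanning sets).** Under Assumptions 2.1 and 2.3, there is an open set $\mathcal O_*\subset\mathcal O$ of full measure such that the following hold for every $\theta\in\mathcal O_*$.

1. If $E\ne\emptyset$ and $|\mathcal L\setminus E|\le1-\iota$, then $E$ is spanning at $\theta$.
2. For every other $E$ and every $i\in[N]$, there is a vector $v\perp x(M_E(\theta))$ with $v_i\ne0$.

The second ingredient shows that the market gains information at a linear rate for as long as a spanning set keeps sweeping.

**Proposition 4.3 (Regret of ML-SWEEP).** Let $\theta^0$ satisfy Assumptions 2.1 and 2.2, and put
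$$\tau_\star=\max\Big\{\min_{j\in E}\tau_j:\ E\text{ is spanning at }\theta^0\Big\}.$$
There are $r,C>0$ such that, for every $\theta$ satisfying those assumptions with $\|\theta-\theta^0\|\le r$, and all $T\ge2$,
$$\operatorname{Reg}_i(T;\theta)\le C\Big(\tau_i+\log T+\frac{T}{\max\{\sqrt T,\tau_\star\}}\Big). \tag{4}$$
For every $t\ge\max\{1,2\max_j\tau_j\}$,
$$\mathbb E\|\mathbf p^{(t)}-\mathbf p^\star\|^2\le\frac C{\max\{\sqrt t,\tau_\star\}}. \tag{5}$$
If $\tau_\star\ge C\sqrt T$, the expected number of randomized prices up to time $T$ is at most $C$.

The set $\{j:R_j\ge R_\star\}$ is generically spanning, which gives (b). For (a), low regret confines prices to the vicinity of $M_E$, where $E=\{j:R_j>R_\star\}$. This set is not spanning, so only $O(R_\star)$ information accumulates in some direction $v$. Moving $\theta_i$ by a small multiple of $R_\star^{-1/2}v$ is then hard to detect, but it shifts seller $i$'s best response by the same order. This costs her order $T/R_\star$. Appendices A–C give the full proofs. ∎

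The frontier matters most when sellers differ in size.

**Corollary 4.4 (Weighted regret).** Take $U$ as in Theorem 4.1(b), with conditionally independent demands and $T$ large. Let $w_1\ge\dots\ge w_N>0$ satisfy $w_1/w_N\le T/\log^2T$. Uniformly in such weights, the optimal value of $\sum_iw_i\sup_U\operatorname{Reg}_i$ has order
$$\begin{cases}w_1\sqrt T&\text{if }\mathcal L=[N],\ \iota=1,\\ \sqrt{w_1w_2T}&\text{if }\mathcal L=[N],\ \iota=0,\\ \sqrt{w_1w_NT}&\text{if }\mathcal L=\emptyset.\end{cases}$$

*Proof.* Apply (a) with $R_i=\max\{1,\sup_U\operatorname{Reg}_i\}$. For large $T$, the logarithmic bound shows that $R_i=\sup_U\operatorname{Reg}_i$. The three cases give $R_1^2\ge cT$, $R_1R_2\ge cT$ and $R_1\max_jR_j\ge cT$, and the lower bounds follow.

For the upper bounds, apply (b) to twice the following targets. In the first case, all targets are $\sqrt T$. In the second, $R_1=\sqrt{Tw_2/w_1}$ and the others are $\sqrt{Tw_1/w_2}$. In the third, $R_N=\sqrt{Tw_1/w_N}$ and the others are $\sqrt{Tw_N/w_1}$. ∎

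With nonlinear links, it is thus order-optimal for the smallest seller to run the experiments for the whole market.

**Remark 4.5 (Genericity is needed).** Suppose that exchanging sellers $j$ and $k$ leaves the market $\theta\in\mathcal O$ unchanged. By uniqueness of partial equilibria, $p_j=p_k$ on $M_{[N]\setminus\{j,k\}}(\theta)$. Lemma C.2 with $v=\mathbf e_j-\mathbf e_k$ then shows that these two sellers cannot both beat $\sqrt T$ uniformly near $\theta$, whatever their link.

**Remark 4.6 (Relation to the UCB analysis).** We do not use the elliptical potential variant of Bracale et al. (2025, Lemma C.2). Its proof applies the inequality $|p_j|\,\|\mathbf e_j\|_{V^{-1}}\le\|\mathbf p\|_{V^{-1}}$, where $\|z\|_A^2=z^\top Az$. This inequality fails for $\mathbf p=(1,1)$ and $V=I+t\,\mathbf p\mathbf p^\top$: as $t\to\infty$, the left side tends to $2^{-1/2}$ and the right side to $0$. Taking all $\tau_i=0$ in (4) gives an independent proof that $O(\sqrt T)$ regret is attainable in their model.

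**Convergence to Nash Equilibrium.** With no volunteers, (5) gives mean squared error $O(t^{-1/2})$ in every round. In a generic market with nonlinear links, a single seller who sweeps for $T^a$ rounds, $1/2<a<1$, brings the error at time $T$ down to $O(T^{-a})$.

## 5 Limitations and future directions

Our bounds are sharp in the horizon and the targets for a fixed market. We do not track their dependence on $N$. The constants involve the smallest eigenvalue of a Gram matrix along $M_E$, which can be very small when there are many sellers or the market is nearly symmetric. Quantifying it would show how many volunteers a large market needs in practice.

Theorem 4.1 treats all cross-price effects as unknown and the price bounds as slack. A known sparse competition network, or a binding cap that bends a linear best response, may allow more free riding. Finally, we describe what is feasible and do not model the incentive to volunteer. Corollary 4.4 suggests studying platforms that compensate a small seller for doing so.

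## Appendix A. Proof of Proposition 4.2

**STEP 1: Sets that do not span.** If $E=\emptyset$, then $M_E=\{\mathbf p^\star\}$. Take $v=p_j^\star\mathbf e_i-p_i^\star\mathbf e_j$ for any $j\ne i$. Equilibrium prices are interior and hence positive, so $v_i\ne0$.

For $j\in\mathcal L\setminus E$, the first-order condition on $M_E$ reads
$$\langle a_j,x(\mathbf p)\rangle=-\alpha_j,\qquad a_j=\theta_j-\beta_j\mathbf e_j.$$
If $\iota=1$, take $v=a_j+\alpha_j\mathbf e_0$. If $\iota=0$ and $j,k\in\mathcal L\setminus E$ are distinct, take $v=\alpha_ka_j-\alpha_ja_k$. In both cases $v\perp x(M_E)$, and each $v_i$ with $i\in[N]$ is a nonzero linear function of $\theta$. Part 2 therefore holds off finitely many hyperplanes.

Now fix $E$ as in part 1 and put $F=[N]\setminus E$. Steps 2–4 show that $E$ is spanning on a dense subset of $\mathcal O$.

**STEP 2: A nonlinear link has a curved best response.** Fix $\theta\in\mathcal O$ with equilibrium $\mathbf p^\star$, and put $x^\star=x(\mathbf p^\star)$. For $f\in F$, write
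$$w=\beta_fp_f,\qquad z=\langle\gamma_f,x_{-f}\rangle,\qquad h=\mu_f/\mu_f'.$$
The first-order condition is $w=h(z-w)$. At the equilibrium, with $u=z-w$,
$$1+h'(u)=\frac{2\mu_f'(u)-w\mu_f''(u)}{\mu_f'(u)}=-\frac{\partial_{p_f}^2\operatorname{rev}_f}{\beta_f\mu_f'(u)}>0.$$
The condition therefore has a local analytic solution $w=\phi_f(z)$ near $z_f=\langle\gamma_f,x^\star_{-f}\rangle$. It satisfies $\phi_f(u+h(u))=h(u)$. For a linear seller, $\phi_f(z)=(z+\alpha_f)/2$.

Conversely, suppose that $\phi_f$ is affine near $z_f$. The local inverse of $u\mapsto u+h(u)$ is $z\mapsto z-\phi_f(z)$, so $h$ is locally affine. By analyticity, $\mu_f(u)=(au+b)\mu_f'(u)$ on all of $\mathbb R$.

If $a=0$, then $\mu_f$ is an exponential, which contradicts $0<\mu_f'\le L_\mu$. If $a\ne0$, differentiation gives
$$(1-a)\mu_f'(u)=(au+b)\mu_f''(u).$$
Evaluating at $u=-b/a$ gives $a=1$, and then $\mu_f''\equiv0$. So $f$ is linear.

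It follows that there are points $z_f'\ne0$ arbitrarily close to $z_f$, with $\phi_f''(z_f')\ne0$ whenever $f\notin\mathcal L$. Since $x^\star_{-f}\ne0$, a small change of $\gamma_f$ makes $\langle\gamma_f,x^\star_{-f}\rangle=z_f'$. Resetting $\beta_f=\phi_f(z_f')/p_f^\star$ keeps $\mathbf p^\star$ an equilibrium. After an arbitrarily small perturbation, we may thus assume
$$z_f\ne0\quad(f\in F),\qquad\phi_f''(z_f)\ne0\quad(f\in F\setminus\mathcal L). \tag{6}$$

**STEP 3: Reduction to one example.** Keep $\mathbf p^\star$, all $\beta_f$ and all $z_f$ fixed. Let $\gamma=(\gamma_f)_{f\in F}$ range over the whole affine space
$$\mathcal A=\{\gamma:\ \langle\gamma_f,x_{-f}^\star\rangle=z_f\text{ for all }f\in F\}.$$
Write $E=\{j_1,\dots,j_m\}$. For a scalar $\zeta$ near $0$, consider the system
$$p_{j_l}=p_{j_l}^\star+\zeta^l\quad(l\le m),\qquad\beta_fp_f=\phi_f(\langle\gamma_f,x(\mathbf p)_{-f}\rangle)\quad(f\in F). \tag{7}$$
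Its Jacobian $H(\gamma)$ in $(p_f)_{f\in F}$ at $\mathbf p^\star$ has diagonal entries $\beta_f$ and off-diagonal entries $-\phi_f'(z_f)\gamma_{fg}$. Whenever $\det H(\gamma)\ne0$, the system has a unique analytic solution $\mathbf p(\zeta)$ with $\mathbf p(0)=\mathbf p^\star$. Repeated differentiation of (7) shows that each Taylor coefficient of this solution is a polynomial in $\gamma$ divided by a power of $\det H(\gamma)$.

Suppose that, for one $\gamma\in\mathcal A$ with $\det H(\gamma)\neq0$, the $d$ coordinates of $x(\mathbf p(\zeta))$ are linearly independent germs. Then some $d\times d$ minor of their Taylor coefficients is a nonzero rational function on $\mathcal A$. This minor and $\det H$ are therefore both nonzero at points arbitrarily close to the original $\gamma$.

Such points give parameters in $\mathcal O$. For small $\zeta$, the vector $\mathbf p(\zeta)$ is interior and satisfies the first-order conditions of all sellers in $F$. By concavity it lies in $M_E$, so $E$ is spanning. It remains to construct one example, which need not itself lie in $\mathcal O$.

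**STEP 4: A triangular example.** We process the sellers of $F$ one at a time, starting with the linear one if there is one. Each $\gamma_f$ will be supported on $E$, the sellers already processed, and the constant coordinate if $\iota=1$. Then $H(\gamma)$ is triangular and invertible.

Let $\mathcal S$ be the span of the coordinate germs available when $f$ is processed. The initial ones are independent, because $1,p_{j_1},\dots,p_{j_m}$ are independent. By choosing $\gamma_f$, we can make the argument of $\phi_f$ any $q\in\mathcal S$ with $q(0)=z_f$. Such a $q$ exists because $p_{j_1}(0)>0$. We need one with $\phi_f(q)\notin\mathcal S$.

- *Seller $f$ is linear.* Then $\iota=0$ and $f$ comes first, so $1\notin\mathcal S$. Since $\alpha_f\ne0$, we have $(q+\alpha_f)/2\notin\mathcal S$.

- *Seller $f$ is nonlinear and $\dim\mathcal S=1$.* All elements of $\mathcal S$ are affine in $\zeta$. By (6), $q$ is nonconstant and $\phi_f(q)$ has a nonzero second derivative at $0$.

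- *Seller $f$ is nonlinear and $\dim\mathcal S\ge2$.* Germs with distinct orders of vanishing at $0$ are independent. Hence some nonzero $g\in\mathcal S$ has the largest order $\nu$. We have $\nu\ge1$, since evaluation at $0$ has a nontrivial kernel. For any admissible $q$,
$$\phi_f(q+g)+\phi_f(q-g)-2\phi_f(q)=\big(\phi_f''(z_f)+o(1)\big)g^2\qquad(\zeta\to0).$$
This germ vanishes to order exactly $2\nu>\nu$, so it is not in $\mathcal S$. One of the admissible choices $q$, $q+g$, $q-g$ therefore works.

Each seller adds one dimension to $\mathcal S$, which completes the example.

**STEP 5: Openness and full measure.** The set $E$ is spanning exactly when
$$\det\big[x(\Pi_E^\theta(\mathbf s_1)),\dots,x(\Pi_E^\theta(\mathbf s_d))\big]\ne0$$
for some $\mathbf s_1,\dots,\mathbf s_d$. By (3), this is an open condition on $\theta$.

On $\mathcal O$, best responses solve the analytic equation $\operatorname{mr}_i=0$, where $\partial_{p_i}\operatorname{mr}_i\le-\xi$. They are therefore analytic in $(\theta,\mathbf p)$. The matrix $I-D\Phi^\theta_{E,\mathbf s}$ is invertible because $L<1$, so each determinant above is analytic in $\theta$.

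By density, on each connected component of $\mathcal O$ one of these determinants is not identically zero. Its zero set there has measure zero. Intersecting over the finitely many $E$ and removing the hyperplanes of Step 1 gives $\mathcal O_*$. ∎

## Appendix B. Proof of Proposition 4.3

Let $E_k=\{i:2n_k\le\tau_i\}$. Let $D_k=\max_i\|\hat\theta_i-\theta_i\|$ be the estimation error during epoch $k$, which is bounded. Let $J_t$ indicate that some seller randomizes in round $t$, and put
$$W_k=1+n_kD_k^2+\sum_{t\in I_k}J_t.$$
By construction, $\Lambda_{k+1}\ge\max\{\Lambda_k,\ell_k/2\}$.

**STEP 1: Tracking.** For $t\in I_k$, put $\pi^{(t)}=\Pi_{E_k}^\theta(\mathbf s(t))$ and $\delta_t=\|\mathbf p^{(t)}-\pi^{(t)}\|$. Lemma 2.5 gives
$$\|\mathbf p^{(t)}-\Phi^\theta_{E_k,\mathbf s(t)}(\mathbf p^{(t-1)})\|\le C(D_k+J_t).$$
If the sweeping set is the same in rounds $t-1$ and $t$, then (3) gives $\|\pi^{(t)}-\pi^{(t-1)}\|\le Cn_k^{-1/2}$. Using contraction and $(La+b)^2\le La^2+b^2/(1-L)$, we obtain
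$$\delta_t^2\le L\delta_{t-1}^2+C(D_k^2+J_t+1/n_k). \tag{8}$$
Sum this over the epoch, bounding its first round by a constant. With the triangle inequality, this gives
$$\sum_{t\in I_k}\big(\delta_t^2+\|\mathbf p^{(t)}-\mathbf p^{(t-1)}\|^2\big)\le CW_k. \tag{9}$$

By Lemma 2.5, a seller outside $E_k$ loses at most $C(D_k^2+\|\mathbf p^{(t)}-\mathbf p^{(t-1)}\|^2+J_t)$ in round $t$. Seller $i$ belongs to the sweeping set for at most $\tau_i$ rounds. Hence
$$\operatorname{Reg}_i(T;\theta)\le C\tau_i+C\sum_{k:\,n_k\le T}\mathbb EW_k. \tag{10}$$

**STEP 2: Estimation.** We claim that, for every $a>0$,
$$\mathbb E\big[D_k^4\,\mathbb I\{\Lambda_k\ge a\}\big]\le C/a^2. \tag{11}$$
Let $\mathcal G_j$ be generated by the history before epoch $j$ and all the sellers' randomization in epoch $j$. Estimates are frozen within an epoch. So its prices, the matrix $V_j$ and the decision to refit are $\mathcal G_j$-measurable.

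Suppose there is a refit after epoch $j$. Let $\Delta$ be seller $i$'s new error, and put $S=\sum_{t\in I_j}\eta_i^{(t)}x^{(t)}$, where $\eta_i^{(t)}$ is her centered demand. Comparing the log-likelihoods of the MLE and of $\theta_i$ gives
$$0\le\langle S,\Delta\rangle-\tfrac{c_\mu}2\Delta^\top V_j\Delta,\qquad\text{so}\qquad\|\Delta\|\le\frac{2\|V_j^{-1/2}S\|}{c_\mu\sqrt{\ell_j}}.$$
By (1), the conditional log-moment generating function of $\eta_i^{(t)}$ is
$$b_i(u+\lambda)-b_i(u)-\lambda b_i'(u)\le L_\mu\lambda^2/2.$$
Given $\mathcal G_j$, each coordinate of $V_j^{-1/2}S$ is therefore sub-Gaussian with variance proxy $L_\mu$. Thus $\mathbb E[D_{j+1}^4\mid\mathcal G_j]\le C/\ell_j^2$ on the refit event.

On $\{\Lambda_k\ge a\}$, the current estimate comes from a refit with $\ell_j\ge a$. The left side of (11) is therefore at most
$$C\,\mathbb E\sum_{j<k}\ell_j^{-2}\,\mathbb I\{\text{refit after epoch }j,\ \ell_j\ge a\}.$$
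The values $\ell_j$ more than double between refits, so the sum is at most $4/(3a^2)$. This proves (11).

**STEP 3: Information from randomization.** Condition on the history before epoch $k$, and suppose $\epsilon_k>0$. Write $n=n_k$. For a unit vector $v$, let $X_t=\langle v,x^{(t)}\rangle^2$. Then $X_t\le B$, where $B=\max_{\mathcal P}\|x\|^2$.

Given the past, the prices in round $t$ are independent, with variances at least $cn^{-1/2}$. It follows that $X_t$ has conditional mean at least $cn^{-1/2}$. Indeed, the variances give this if the price coordinates of $v$ have norm above a small fixed constant. Otherwise the intercept dominates, and $X_t\ge1/4$.

Since $e^{-X_t/B}\le1-X_t/(2B)$, iterated conditioning and Markov's inequality give
$$\mathbb P(v^\top V_kv<c\sqrt n)\le e^{-c\sqrt n}.$$
The unit sphere has a $1/n$-net of size at most $(3n)^d$. Moving to the net changes $v^\top V_kv$ by at most $2B$. A union bound gives $\mathbb P(\ell_k<c\sqrt n)\le C/n$, where small $n$ are absorbed in $C$.

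If instead $\epsilon_k=0$, then $\Lambda_k\ge\sqrt{n_k}$ already. Applying these two cases to epoch $k-1$, and then using (11), we get
$$\mathbb P(\Lambda_k<c\sqrt{n_k})\le C/n_k,\qquad\mathbb ED_k^4\le C/n_k. \tag{12}$$
The sum $\sum_{t\in I_k}J_t$ is stochastically dominated by a $\mathrm{Binomial}(Nn_k,n_k^{-1/2})$ variable. Hence
$$\mathbb EW_k^2\le Cn_k. \tag{13}$$

**STEP 4: Information from sweeps.** For $\omega\ne0$, comparison with an integral shows that
$$\frac1n\sum_{t=n}^{2n-1}e^{\mathrm i\omega\sqrt t}=O(n^{-1/2}).$$
By Weyl's criterion and rational independence, the angles $(\omega_i\sqrt t)_i$, $t\in I_k$, become equidistributed on the torus as $k\to\infty$. The empirical law of $\mathbf s(t)$ on $I_k$ therefore converges to a law $\varrho$ with full support on $\mathcal P$.

If $E$ is spanning at $\theta^0$, then by continuity the matrix
$$\int x(\Pi_E^{\theta^0}(\mathbf s))\,x(\Pi_E^{\theta^0}(\mathbf s))^\top\,d\varrho(\mathbf s)$$
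is positive definite. There are finitely many sets $E$, so there are $\kappa>0$ and $k_0$ with the following property. Whenever $k\ge k_0$ and $E_k$ is spanning at $\theta^0$, the vectors $\pi_0^{(t)}=\Pi_{E_k}^{\theta^0}(\mathbf s(t))$ satisfy
$$\sum_{t\in I_k}\langle v,x(\pi_0^{(t)})\rangle^2\ge4\kappa n_k\qquad\text{for all unit }v.$$

By (3) and (9),
$$\sum_{t\in I_k}\|\mathbf p^{(t)}-\pi_0^{(t)}\|^2\le C_1(W_k+n_kr^2),$$
where $C_1$ does not depend on $r$. Choose $r$ so that $C_1r^2\le\kappa/2$. The triangle inequality in $\mathbb R^{I_k}$ then gives $\ell_k\ge\kappa n_k$ unless $C_1W_k>\kappa n_k/2$. By (13) and Markov's inequality,
$$\mathbb P(\ell_k<\kappa n_k)\le C/n_k\qquad\text{if }E_k\text{ is spanning at }\theta^0. \tag{14}$$
Enlarging $C$ covers $k<k_0$.

**STEP 5: Regret bound.** Put $m_k=\max\{\sqrt{n_k},\min\{n_k,\tau_\star\}\}$. We claim that, for some $c_2>0$,
$$\mathbb P(\Lambda_k<c_2m_k)\le C/m_k. \tag{15}$$
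If $m_k=\sqrt{n_k}$, this follows from (12). If $m_k<2$, it is trivial. Otherwise, take the largest $j$ with $2n_j\le m_k$. Then $j<k$ and $n_j>m_k/4$. Also $2n_j\le\tau_\star$, so $E_j$ is spanning. Now (14) gives (15).

By (11), (15) and the Cauchy–Schwarz inequality, $\mathbb ED_k^2\le C/m_k$.

Next we bound the randomization rate. If $c_2m_k\ge\sqrt{n_k}$, then (15) gives
$$\mathbb E\epsilon_k\le Cn_k^{-1/2}/m_k. \tag{16}$$
Otherwise $\epsilon_k\le n_k^{-1/2}<1/(c_2m_k)$. In both cases $\mathbb EJ_t\le C/m_k$ for $t\in I_k$. Therefore
$$\mathbb EW_k\le C(1+n_k/m_k)\le C\big(1+\min\{\sqrt{n_k},\,n_k/\tau_\star\}\big),$$
where $n_k/0=\infty$. Summing in (10) proves (4).

If $\tau_\star\ge\sqrt T/c_2$, then (16) applies whenever $c_2^{-2}\le n_k\le T$. The expected number of randomized prices is then at most
$$C+C\sum_{n_k\le T}\big(n_k^{-1/2}+\sqrt{n_k}/\tau_\star\big)\le C.$$

Finally, let $t\ge2\max_j\tau_j$. Every round in $[t/2,t]$ lies in an epoch with $E_k=\emptyset$ and $n_k\ge m_k\ge\frac12\max\{\sqrt t,\tau_\star\}$. In those rounds the tracked point is $\mathbf p^\star$. Take expectations in (8) and iterate from round $\lceil t/2\rceil$. The initial term decays geometrically, which proves (5). ∎

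## Appendix C. Proof of Theorem 4.1

**Part (b).** Fix $\theta^0\in\mathcal O_*$. The set $\{j:R_j\ge R_\star\}$ is nonempty and omits at most $1-\iota$ linear sellers. By Proposition 4.2 it is spanning, so $\tau_\star\ge R_\star$. On a neighborhood of $\theta^0$, (4) gives
$$\operatorname{Reg}_i\le C(R_i+\log T+T/R_\star)\le2CR_i.$$

**Part (a).** Fix policies satisfying the hypothesis, and fix a seller $i$. Let $g_t(\theta)$ be her expected loss in round $t$. Let $\theta'$ be obtained from $\theta$ by replacing $\theta_i$ with $\theta_i+\varepsilon v$, and suppose both lie in $U$.

By (1), conditional independence and the chain rule, the two laws of $\mathbf p^{(t)}$ have Kullback–Leibler divergence at most
$$\frac{L_\mu\varepsilon^2}2\sum_{t'=0}^{t-1}\mathbb E_\theta\langle v,x^{(t')}\rangle^2. \tag{17}$$
If (17) is at most $1/8$, Pinsker's inequality bounds their total variation distance by $1/4$.

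Where the two best responses differ by at least $\Delta$, any price is at least $\Delta/2$ away from one of them. Strong concavity therefore gives
$$g_t(\theta)+g_t(\theta')\ge\frac{\xi\Delta^2}8\Big[\mathbb P_\theta\big(|\Gamma_i^\theta(\mathbf p_{-i}^{(t)})-\Gamma_i^{\theta'}(\mathbf p_{-i}^{(t)})|\ge\Delta\big)-\frac14\Big]. \tag{18}$$

**Lemma C.1.** For every $i$, we have $R_i\ge c\log T$.

*Proof.* Fix a point of $U$ and vary only $\beta_i=\beta$, over a short interval $[\beta_0,\beta_0+2a]$ that stays within $U$. The first-order condition involves $\beta$ and $p_i$ only through their product. Best responses lie in a compact subset of $\operatorname{int}\mathcal P_i$. For small $a$, it follows that $\Gamma_i^\beta=\beta_0\Gamma_i^{\beta_0}/\beta$. Increasing $\beta$ by $h$ thus changes the best response by at least $ch$, at every $\mathbf p_{-i}$.

Take $h=h_0/\sqrt t$, with $h_0\le a$ small enough that (17) is at most $1/8$. Then (18) gives
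$$g_t(\beta)+g_t(\beta+h)\ge c/t\qquad\text{for }\beta\in[\beta_0,\beta_0+a].$$
Integrating yields $\int_{\beta_0}^{\beta_0+2a}g_t(\beta)\,d\beta\ge ca/(2t)$. Now sum over $t\le T$. ∎

**Lemma C.2.** Let $\theta\in U$ and $i\notin E$. Suppose $v\perp x(M_E(\theta))$ and $v_i\ne0$. Then $R_iQ\ge cT$, where $Q=\max_{j\notin E}R_j$.

*Proof.* Normalize $\|v\|=1$. Apply (2) with $\mathbf s=\mathbf p^{(t)}$, and then strong concavity for each $j\notin E$. This gives
$$\sum_{t=1}^T\mathbb E_\theta\operatorname{dist}(\mathbf p^{(t)},M_E)^2\le\frac{2}{\xi(1-L)^2}\sum_{j\notin E}R_j\le C_3Q. \tag{19}$$
We have $|\langle v,x(\mathbf p)\rangle|\le\operatorname{dist}(\mathbf p,M_E)$ and $Q\ge1$. So (17) is at most $C\varepsilon^2Q$ for all $t\le T$.

Let $G(\mathbf p,\varepsilon)$ be seller $i$'s best response to $\mathbf p_{-i}$ under $\theta_i+\varepsilon v$. By the implicit function theorem, $\partial_\varepsilon G=-\partial_\varepsilon\operatorname{mr}_i/\partial_{p_i}\operatorname{mr}_i$ is continuous for $\mathbf p\in\mathcal P$ and small $\varepsilon$. For $\mathbf p\in M_E$ we have $G(\mathbf p,0)=p_i$, and at that point
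$$\partial_\varepsilon\operatorname{mr}_i=\langle v,x(\mathbf p)\rangle\big(\mu_i'(u)-\beta_ip_i\mu_i''(u)\big)+v_ip_i\mu_i'(u)=v_ip_i\mu_i'(u)\ne0.$$
By compactness and the mean value theorem, there are $\rho,c_3>0$ such that
$$|G(\mathbf p,\varepsilon)-G(\mathbf p,0)|\ge c_3\varepsilon\qquad\text{if }\operatorname{dist}(\mathbf p,M_E)\le\rho\text{ and }0\le\varepsilon\le\rho.$$

If $C_3Q>\rho^2T/4$, the lemma follows from $R_i\ge1$. Otherwise, (19) and Markov's inequality give
$$\sum_{t=1}^T\mathbb P_\theta\big(\operatorname{dist}(\mathbf p^{(t)},M_E)\le\rho\big)\ge\frac{3T}4.$$
Take $\varepsilon=\varepsilon_0/\sqrt Q$, with $\varepsilon_0\le\rho$ small enough that $\theta'\in U$ and (17) is at most $1/8$. Summing (18) with $\Delta=c_3\varepsilon$ gives
$$2R_i\ge\frac{\xi c_3^2\varepsilon_0^2}{8Q}\cdot\frac T2.$$
This proves the lemma. ∎

To finish, fix $\theta\in U\cap\mathcal O_*$. Let $i$ minimize $R_i$, and put $E=\{j:R_j>R_\star\}$. Then $i\notin E$ and $\max_{j\notin E}R_j=R_\star$. By the definition of $R_\star$, either $E$ is empty or it omits at least $2-\iota$ linear sellers.

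Part 2 of Proposition 4.2 therefore supplies the vector required by Lemma C.2, and so $R_i\ge cT/R_\star$. There are finitely many pairs $(i,E)$, so $c$ can be chosen independently of $R$. Combining this with Lemma C.1 proves (a). ∎
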